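# GLOBAL CONVERGENCE OF MULTIPOINT SECANT METHODS WITH RANDOM MEMORY FOR COMPACT FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ map a strictly convex real Banach space continuously into a compact subset of that space. We consider Anderson's multipoint secant method for $x=g(x)$, with nodes drawn at random from the earlier iterates. From every starting point it almost surely spends a positive fraction of its steps in each neighbourhood of the set of solutions. If all solutions are nondegenerate and $g$ has a Lipschitz derivative near them, then a regularized version, in which some steps use all earlier iterates, converges almost surely and R-superlinearly. No contractivity or monotonicity is assumed, and no line search or acceptance test is used.

## 1. Introduction.

Let $g$ be a nonlinear operator on a real Banach space $X$, and put $f(x)=x-g(x)$. Newton-like methods for the equation $f(x)=0$ have the form

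$$x_{n+1}=x_n-T_nf(x_n),\qquad n=0,1,2,\ldots \tag{1}$$

with linear operators $T_n$. Potra [13] takes $T_n=\delta f(x_{p_n},x_{q_n})^{-1}$, where $\delta f$ is a consistent approximation of $f'$ and $q_n\le p_n\le n$ are nondecreasing indices. One condition of Kantorovich type then gives convergence and sharp error bounds for all choices of the indices. So near a solution the choice of nodes affects only the speed and the cost. We ask whether freedom in this choice can secure convergence from an arbitrary starting point.

For this purpose we allow more than two nodes, taken from anywhere in the past. Given a nonempty set $I_n\subset\{0,\ldots,n\}$ and a number $\kappa_n\in[0,1]$, choose real weights $\lambda_j$, $j\in I_n$, with sum one which minimize

$$\Phi_n(\lambda)=\Big\|\sum_{j\in I_n}\lambda_jf(x_j)\Big\|+\kappa_n\sum_{j\in I_n}|\lambda_j|\,\|x_j-x_n\|^2, \tag{2}$$

and set

$$x_{n+1}=\sum_{j\in I_n}\lambda_jg(x_j). \tag{3}$$

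A minimizer always exists, and any minimizer may be used.

For $\kappa_n=0$ this is the step of Anderson's method [1], in which $I_n$ ordinarily consists of the latest indices. In a Hilbert space, if $n\in I_n$ and the $f(x_j)$ are affinely independent, this step has the form (1) with $T_n(f(x_i)-f(x_j))=x_i-x_j$ for $i,j\in I_n$ (see [7]). With $d+1$ such nodes in $\mathbb R^d$ it is the secant step of Wolfe [22]. For $I_n=\{n\}$ it is the *Picard step* $x_{n+1}=g(x_n)$.

Toth and Kelley [20] proved local convergence of Anderson's method for contractions, assuming bounded weights. Global results for contractions are given by Chen and Kelley [4], with nonnegative weights, and by Quartz, Liu and De Sterck [15]. Safeguarded versions for nonexpansive maps are treated in [24] and [2]. The global results known to us all use a hypothesis of this kind, or a function which the method is made to decrease. General fixed point problems are solved instead by subdivision [16] or by continuation [5].

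We shall prove that drawing the nodes at random is enough under the hypotheses of Schauder's theorem. The main step is Theorem 1: a nonempty compact set which is closed under Anderson steps contains a fixed point, although it need not be convex or connected. Theorem 2 deduces that the random method returns with positive frequency to every neighbourhood of the solution set. Theorem 3 gives convergence of the whole sequence for a regularized method, when the solutions are nondegenerate and $g$ is smooth near them. Steps from Potra's class may be mixed in.

All iterates are stored, and we give no bound for the time needed to come near a solution.

## 2. Convergence conditions and rates

**Definition 1.** We say that $g:X\to X$ belongs to the class $S$ if:

$c_1)$ $X$ is a real Banach space with a strictly convex norm.

$c_2)$ $g$ is continuous and $g(X)$ is relatively compact.

We say that $g$ belongs to the class $S'$ if in addition:

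$c_3)$ every fixed point $x^*$ has a neighbourhood in which $g$ has a Lipschitz continuous Fréchet derivative, and $f'(x^*)$ is boundedly invertible.

We write $\operatorname{Fix}g$ for the set of fixed points and $C$ for the closed convex hull of $g(X)$. Both sets are compact.

Call a tuple $y=(y_0,\ldots,y_m)$, $m\ge0$, *regular* if $f(y_0),\ldots,f(y_m)$ are affinely independent. By $c_1)$ there are then unique weights $\lambda_i$ with sum one which minimize $\|\sum\lambda_if(y_i)\|$. We put

$$A(y)=\sum_i\lambda_ig(y_i).$$

A regular tuple is *positive* if all its weights are positive. (This is Wolfe's notion of a corral [23].) In that case $A(y)\in C$. A single point $y_0$ is a positive tuple, and $A(y_0)=g(y_0)$.

**Lemma.** *Let $g\in S$, let $y$ be a positive tuple, and let $V$ be a neighbourhood of $A(y)$ relative to $C$. There are disjoint neighbourhoods $U_i$ of the $y_i$ and a number $\kappa^*>0$ with the following property. Every step (2)–(3) with $\kappa_n\le\kappa^*$ and with $m+1$ nodes, one in each $U_i$, gives a point of $V$.*

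*Proof.* Let the nodes tend to the $y_i$ and let the parameter tend to $0$. The minimum of (2) stays bounded, so by affine independence the minimizing weights stay bounded. Every limit of these weights solves the limiting problem and therefore equals $\lambda$. Hence the weights are eventually positive. The points (3) then lie in $C$, and they tend to $A(y)$. □

**Theorem 1.** *Let $g\in S$, and let $K\subset X$ be a nonempty compact set such that $A(y)\in K$ for every positive tuple $y$ of points of $K$. Then $K$ contains a fixed point of $g$.*

*Proof.* The idea is to find a positive tuple with nearly cancelling residuals on a sphere whose interior almost misses $K$, as in Delaunay's method of empty spheres [6]. Unless the tuple is concentrated near one point, $A(y)$ lies too far inside the sphere to belong to $K$.

Note that $g(K)\subset K$. Let $Q$ be the closed convex hull of $K$; it is compact. The closed span of $K$ is separable, so its points are separated by a sequence of functionals $\ell_i$ of norm at most one. Put

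$$\langle x,x'\rangle=\theta\sum_{i\ge1}2^{-i}\ell_i(x)\ell_i(x'),\qquad |x|^2=\langle x,x\rangle.$$

Here $\theta>0$ is so small that $|x|\le\|x\|$ on the span and $|x|\le1$ on $Q$. The two norms define the same topology on each of the compact sets $Q$ and $Q-Q$.

Fix $\varepsilon\in(0,1)$ and put $\rho_0=\varepsilon e^{-5/\varepsilon}$. Choose $\delta\in(0,\varepsilon)$ such that

$$a\in Q-Q,\quad |a|\le2\delta\quad\Longrightarrow\quad\|a\|<\rho_0. \tag{4}$$

Let $P\subset K$ be a finite $\delta^2$-net of $K$ for the norm $|\cdot|$.

*The sphere.* For a probability vector $\mu$ on $P$ put

$$a(\mu)=\sum_{x\in P}\mu_xf(x),\qquad z(\mu)=-\delta^{-2}a(\mu).$$

Let $\Gamma(\mu)$ be the set of probability vectors carried by the points of $P$ which are $|\cdot|$-nearest to $z(\mu)$. This correspondence on a simplex has a closed graph and nonempty convex values. By Kakutani's theorem [11] there is a $\mu\in\Gamma(\mu)$.

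Write $a=a(\mu)$ and $z=z(\mu)$. Let $N\subset P$ be the set of nearest points, and let $R$ be their distance from $z$. Since $P$ is a net,

$$|x'-z|^2\ge R^2-2\delta^2R\qquad\text{for all }x'\in K. \tag{5}$$

Also $R\le1+|z|$, so $\delta^2R\le\delta^2+|a|\le3$. For $x\in N$ we have

$$|g(x)-z|^2-R^2=|g(x)|^2-|x|^2+2\langle z,f(x)\rangle .$$

Applying (5) to $x'=g(x)$ gives

$$\langle z,f(x)\rangle\ge-4\qquad\text{for all }x\in N. \tag{6}$$

Averaging (6) with respect to $\mu$ gives $\delta^{-2}|a|^2\le4$. Together with (4) this yields

$$\|a\|<\rho_0,\qquad \delta^2R\le3\delta,\qquad\langle z,a\rangle\le0. \tag{7}$$

*The tuple.* For $\rho\ge\|a\|$ define

$$v(\rho)=\min\{\langle z,b\rangle:\ b\in\operatorname{conv}f(N),\ \|b\|\le\rho\}.$$

The function $v$ is convex and nonincreasing. By (6) and (7) its values lie in $[-4,0]$. Hence its right derivative satisfies $\rho\,|v'_+(\rho)|\le\varepsilon$ at some $\rho\in(\rho_0,\varepsilon)$. Indeed, otherwise

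$$v(\rho_0)-v(\varepsilon)\ge\varepsilon\log(\varepsilon/\rho_0)=5.$$

Fix such a $\rho$ and a point $b$ at which $v(\rho)$ is attained. Write $b$ as a convex combination, with strictly positive weights, of the $f(x)$ with $x$ in a subset $N'\subset N$. Let $w$ be the point of least norm $\|\cdot\|$ in $\operatorname{conv}f(N')$. Then $\|w\|\le\rho<\varepsilon$.

For small $s>0$ the point $b+s(b-w)$ belongs to $\operatorname{conv}f(N')$, and its norm is at most $\rho+2s\rho$. By the convexity of $v$,

$$v(\rho)+s\langle z,b-w\rangle\ge v(\rho+2s\rho)\ge v(\rho)-2s\varepsilon .$$

Since $\langle z,b\rangle=v(\rho)\le0$, we obtain

$$\langle z,w\rangle\le2\varepsilon. \tag{8}$$

By Carathéodory's theorem $w=\sum\lambda_if(y_i)$, where $y_i\in N'$, the weights are positive with sum one, and the $f(y_i)$ are affinely independent. The point $w$ is a local minimizer of the norm on the affine hull of the $f(y_i)$, and hence a global one. Thus $y=(y_i)$ is a positive tuple. With $\bar y=\sum\lambda_iy_i$ we have $A(y)=\bar y-w\in K$.

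*Concentration.* Put $\sigma=\sum\lambda_i|y_i-\bar y|^2$. All the $y_i$ are at distance $R$ from $z$, so $|\bar y-z|^2=R^2-\sigma$. From (5), (7) and (8),

$$R^2-6\delta\le|A(y)-z|^2=R^2-\sigma+|A(y)|^2-|\bar y|^2+2\langle z,w\rangle\le R^2-\sigma+2|w|+4\varepsilon .$$

Therefore $\sigma\le12\varepsilon$. Since $\sum_{i,j}\lambda_i\lambda_j|y_i-y_j|^2=2\sigma$, there is an index $i$ with $\sum_j\lambda_j|y_i-y_j|^2\le24\varepsilon$.

The map $f$ is bounded and uniformly continuous from $(K,|\cdot|)$ to $X$. So for each $\eta>0$ there is a constant $c_\eta$, independent of $\varepsilon$, such that $\|f(x)-f(x')\|\le\eta+c_\eta|x-x'|^2$ on $K$. It follows that

$$\min_K\|f\|\le\|f(y_i)\|\le\|w\|+\sum_j\lambda_j\|f(y_i)-f(y_j)\|\le\varepsilon+\eta+24c_\eta\varepsilon .$$

Let $\varepsilon\to0$ and then $\eta\to0$. □

A first consequence is that one explicit choice of nodes serves for all problems of the class $S$.

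**Corollary.** *Let $\kappa_n=0$, and define $I_n$ by the binary expansion $n+1=\sum_{j\in I_n}2^j$. For every $g\in S$ and every $x_0\in X$, the closure of the set of iterates of (2)–(3) contains a fixed point of $g$.*

*Proof.* Let $K$ be the closure of the set of those iterates which lie in $C$. It is compact and contains $x_1=g(x_0)$. A positive tuple in $K$ can be approximated by tuples of iterates, and every nonempty finite set of indices occurs as some $I_n$. By the Lemma, $K$ satisfies the hypothesis of Theorem 1. □

We now choose the nodes at random, always including the current iterate.

**Definition 2.** Fix a probability distribution $(\alpha_m)_{m\ge0}$ with $\alpha_m>0$ for every integer $0\le m\le\dim X$. Fix also a discrete random variable $\kappa$ with values in $[0,1]$ such that $\mathbb P(\kappa\le t)>0$ for every $t>0$. A *random step* at time $n$ uses the following independent draws:

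- an integer $m$ with distribution $(\alpha_m)$;
- indices $j_1,\ldots,j_m$, each uniform on $\{0,\ldots,n\}$;
- a number $\kappa_n$ distributed as $\kappa$.

It is the step (2)–(3) with $I_n=\{n,j_1,\ldots,j_m\}$.

An iterative procedure has *random memory* if each step, independently of the past, is a random step with a fixed probability $\pi_1\in(0,1]$. Its other steps are arbitrary. They may depend on the past and on further discrete draws.

The case $\kappa\equiv0$, in which there is no regularization, is included. All draws are discrete, so no question of measurability arises. We write $\mathcal F_n$ for the $\sigma$-field of the draws which determine $x_0,\ldots,x_n$.

**Theorem 2.** *Let $g\in S$ and $x_0\in X$. For every procedure with random memory, almost surely*

$$\liminf_{n\to\infty}\frac1n\,\#\{j\le n:\ \operatorname{dist}(x_j,\operatorname{Fix}g)<\varepsilon\}>0\qquad\text{for every }\varepsilon>0. \tag{9}$$

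*In particular, almost surely a subsequence of $(x_n)$ converges to a fixed point.*

*Proof.* Let $\mathcal B$ be a countable base of relatively open subsets of $C$, with $C\in\mathcal B$. Put $N_U(n)=\#\{j\le n:x_j\in U\}$. Averages of bounded martingale differences tend to zero almost surely [21]. Hence, almost surely,

$$N_U(n)=\sum_{j<n}\mathbb P(x_{j+1}\in U\mid\mathcal F_j)+o(n)\qquad\text{for all }U\in\mathcal B. \tag{10}$$

Fix an outcome satisfying (10), a number $\varepsilon>0$, and a sequence $n_k\to\infty$ along which the lower limit in (9) is attained. By a diagonal argument we may assume that the limits

$$F_U(t)=\lim_{k\to\infty}N_U(\lfloor tn_k\rfloor)/n_k,\qquad 0\le t\le1,\quad U\in\mathcal B,$$

exist. These countably many functions are nonnegative, nondecreasing and Lipschitz. So there is an $s\in(0,1)$ at which all of them are differentiable. Define the compact set

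$$K=C\setminus\bigcup\{U\in\mathcal B:\ F_U'(s)=0\}.$$

If $U\in\mathcal B$ meets $K$, then $F_U'(s)>0$. Since $F_U\ge0$ to the left of $s$, we also have $F_U(s)>0$.

A Picard step has probability at least $\pi_1\alpha_0$ and ends in $C$. Thus (10) gives $F_C'(s)\ge\pi_1\alpha_0$. If $K$ were empty, finitely many $U$ with $F_U'(s)=0$ would cover $C$, and we would get $F_C'(s)=0$. Hence $K\ne\emptyset$.

Let $y=(y_0,\ldots,y_m)$ be a positive tuple in $K$; then $m\le\dim X$. Let $V\in\mathcal B$ contain $A(y)$. Take $\kappa^*$ and $U_0,\ldots,U_m\in\mathcal B$ as in the Lemma, and put $\gamma=\pi_1\alpha_m\mathbb P(\kappa\le\kappa^*)>0$. Then

$$\mathbb P(x_{n+1}\in V\mid\mathcal F_n)\ge\gamma\,\mathbf 1_{U_0}(x_n)\prod_{i=1}^m\frac{N_{U_i}(n)}{n+1}.$$

Let $s<t\le1$. Sum over $\lfloor sn_k\rfloor\le n<\lfloor tn_k\rfloor$, and use (10) and $n+1\le n_k$. In the limit,

$$F_V(t)-F_V(s)\ge\gamma\,\big(F_{U_0}(t)-F_{U_0}(s)\big)\prod_{i=1}^mF_{U_i}(s).$$

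Hence $F_V'(s)>0$. As $V$ was arbitrary, $A(y)\in K$.

By Theorem 1, $K$ contains a fixed point $x^*$. Choose $U\in\mathcal B$ which contains $x^*$ and lies in the open ball of radius $\varepsilon$ about it. The lower limit in (9) is at least $F_U(1)\ge F_U(s)>0$. The last assertion follows from the compactness of $\operatorname{Fix}g$. □

To obtain convergence of the whole sequence we specify the other steps. A *full step* is (2)–(3) with $I_n=\{0,\ldots,n\}$ and $\kappa_n=1$. A *Newton-like step* is

$$x_{n+1}=x_n-\delta f(x_{p_n},x_{q_n})^{-1}f(x_n),\qquad\max(0,n-h)\le q_n\le p_n\le n, \tag{11}$$

where $h\ge0$ is a fixed integer. As in [13], we assume that

$$\|\delta f(x,y)-f'(z)\|\le\text{const}\cdot(\|x-z\|+\|y-z\|) \tag{12}$$

for $x,y,z$ in a neighbourhood of each fixed point. If the operator in (11) is undefined or not invertible, a Picard step is made instead.

For $e_n=\|x_n-x^*\|$, R-superlinear convergence means that $e_n^{1/n}\to0$. R-order at least $\tau$ means that $\liminf(-\log e_n)^{1/n}\ge\tau$.

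**Theorem 3.** *Let $g\in S'$ and $x_0\in X$. In Definition 2 assume that $\kappa>0$ and $\mathbb E\log(1/\kappa)<\infty$. Let the steps be, independently, random steps, full steps or Newton-like steps, with probabilities $\pi_1>0$, $\pi_2>0$ and $\pi_3=1-\pi_1-\pi_2\ge0$. Then almost surely:*

*(i) the sequence $(x_n)$ converges R-superlinearly to a fixed point of $g$;*

*(ii) its R-order is at least $2^{\pi_3^{\,h+1}/(h+1)}$;*

*(iii) if $\dim X<\infty$, its R-order is greater than one, even when $\pi_3=0$.*

For example, $\kappa$ may take the value $2^{-i}$ with probability $2^{-i}$, $i\ge1$. When $\pi_3=0$, the procedure uses one value of $g$ per step and no derivatives.

*Proof.* By $c_3)$ the fixed points are isolated, so there are finitely many. Fix one of them, $x^*$, and put

$$G=g'(x^*),\qquad e_n=\|x_n-x^*\|,\qquad E_n=\max_{\max(0,n-h)\le j\le n}e_j .$$

We set $\kappa_n=1$ for Newton-like steps.

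*Estimates for one step.* For $x$ in a small ball about $x^*$ the inverses $f'(x)^{-1}$ are uniformly bounded, and

$$\|f(y)-f(x)-f'(x)(y-x)\|\le c_0\|y-x\|^2\qquad\text{for all }y\in X. \tag{13}$$

For $y$ near $x$ this follows from $c_3)$. For the other $y$ it holds because the left side equals the same expression for $g$, and $g$ is bounded.

Consider a step (2)–(3) with $x_n$ in this ball. Put $\bar x=\sum\lambda_jx_j$ and $\bar f=\sum\lambda_jf(x_j)$, so that $x_{n+1}=\bar x-\bar f$. Apply (13) with $x=x_n$ to each $y=x_j$ and to $y=x^*$. This gives

$$\|f'(x_n)(\bar x-x^*)\|\le\|\bar f\|+c_0\sum_j|\lambda_j|\,\|x_j-x_n\|^2+c_0e_n^2 .$$

Consequently

$$e_{n+1}\le c_1\big(\kappa_n^{-1}\min\Phi_n+e_n^2\big). \tag{14}$$

The constant $c_1$ depends neither on the number nor on the position of the nodes.

We bound $\min\Phi_n$ by putting all the weight on one node, and for Newton-like steps we use (12). In this way we find $c\ge2$ and $0<r\le1/c$ such that

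$$e_{n+1}\le c\,e_n/\kappa_n\qquad\text{for any step (2)–(3), if }e_n\le r; \tag{15}$$

$$e_{n+1}\le c\,(e_j+e_n^2)\qquad\text{for a full step, if }j\le n\text{ and }e_j,e_n\le r; \tag{16}$$

$$e_{n+1}\le c\,E_ne_n\le e_n\qquad\text{for a Newton-like step, if }E_n\le r. \tag{17}$$

*A contracting block.* Here we use the polynomial argument known from vector extrapolation [18] and from GMRES [3]. The operator $G$ is compact, being the derivative of a compact map, and $1$ is not in its spectrum.

Let $\chi$ be the characteristic polynomial of $G$ on the finite-dimensional spectral subspace belonging to the eigenvalues of modulus at least one. It has real coefficients, and $\chi(1)\ne0$. On the complementary subspace the spectral radius is less than one. Hence for

$$\psi(t)=t^k\chi(t)/\chi(1)=\sum_{i=0}^l\psi_it^i$$

the norm $\|\psi(G)\|$ is arbitrarily small when $k$ is large.

Suppose that $l$ Picard steps are made from $x_n$, followed by a full step. Then for $0\le i\le l$ we have $e_{n+i}=O(e_n)$ and

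$$f(x_{n+i})=(I-G)G^i(x_n-x^*)+O(e_n^2).$$

The weights $\lambda_{n+i}=\psi_i$ have sum one. Using them as trial weights in (14) gives

$$e_{n+l+1}\le c_1\|I-G\|\,\|\psi(G)\|\,e_n+O(e_n^2). \tag{18}$$

We can therefore fix $l$ and $r_1\in(0,r]$ such that, for this block of steps,

$$e_{n+l+1}\le e_n/(4c)\qquad\text{if }e_n\le r_1. \tag{19}$$

*Convergence.* Suppose that $E_n\le\rho$, where $\rho$ will be chosen below. Divide the subsequent steps into cycles numbered $k=0,1,\ldots$, each ending with its first full step. Let $M_k$ be the product of the numbers $c/\kappa_j$ over cycle $k$. Call a cycle *good* if it consists of $l$ random steps with $m=0$ followed by a full step. Let $H_k$ be the number of good cycles before cycle $k$.

The $M_k$ are independent and identically distributed, and $\mathbb E\log M_k<\infty$ by Wald's identity. So almost surely $\log M_k=o(k)$, while $H_k/k$ tends to a positive constant. Hence $M_k^22^{-H_k}\to0$, and

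$$Z=\sup_kM_k^22^{-H_k}$$

is almost surely finite. The variable $Z\ge1$ is independent of $\mathcal F_n$, and its distribution does not depend on $n$. Put $\eta=\min\{r_1/(2c),\,1/(4c^2)\}$. Choose $\rho>0$ such that $\mathbb P(Z\rho\le\eta)\ge1/2$.

Let $u_k$ be the error at the beginning of cycle $k$, and let $\beta_k=\min_{i\le k}u_i$. We claim that on the event $Z\rho\le\eta$ all errors from time $n$ on are at most $r$, and

$$u_k\le2c\beta_k,\qquad\beta_k\le2^{-H_k}\rho. \tag{20}$$

For $k=0$, (20) is clear. Suppose that the claim holds up to the beginning of cycle $k$. Then $M_k^2u_k\le2c\eta\le r_1$. By (15) and (17), all errors in this cycle are at most $M_ku_k\le r$. Applying (16) to its last step gives

$$u_{k+1}\le c(\beta_k+M_k^2u_k^2)\le c(\beta_k+4c^2\eta\beta_k)\le2c\beta_k .$$

Since $\beta_{k+1}$ equals $\beta_k$ or $u_{k+1}$, we get $u_{k+1}\le2c\beta_{k+1}$. If the cycle is good, (19) gives $\beta_{k+1}\le u_k/(4c)\le\beta_k/2$. This proves the claim. The errors in cycle $k$ are thus at most $2c\rho M_k2^{-H_k}$, which tends to zero.

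If we know only that $e_n\le\rho c^{-h}$, then by (15) a run of $h$ full steps gives $E_{n+h}\le\rho$. Let $\mathcal E$ be the event that the sequence converges to a fixed point. Since $\operatorname{Fix}g$ is finite, we have found an $\varepsilon>0$ such that

$$\mathbb P(\mathcal E\mid\mathcal F_n)\ge\pi_2^h/2\qquad\text{whenever }\operatorname{dist}(x_n,\operatorname{Fix}g)<\varepsilon .$$

By Theorem 2 this almost surely happens infinitely often. By Lévy's zero-one law [21], $\mathbb P(\mathcal E\mid\mathcal F_n)\to\mathbf 1_{\mathcal E}$ almost surely. Hence $\mathbb P(\mathcal E)=1$.

*The rate.* Let $x^*$ now be the limit. If $e_n=0$ for a sufficiently large $n$, all later errors vanish by (15) and (17). So we may assume that $e_n>0$ for all large $n$.

We show that $e_{n+2}/e_n\to0$ along those $n$ at which a Picard step is followed by a full step. Otherwise $e_{n+2}/e_n$ is bounded away from zero on an infinite set $J$ of such $n$. For $n\in J$ put

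$$v_n=f(x_{n+1})/e_n=(I-G)G(x_n-x^*)/e_n+O(e_n).$$

Since $G$ is compact, we may assume that $v_n\to v$ along $J$.

Fix a large $j\in J$. For much larger $n\in J$, give the trial weight $e_j/(e_j-e_n)$ to $x_{n+1}$ and the trial weight $-e_n/(e_j-e_n)$ to $x_{j+1}$. Then

$$\min\Phi_{n+1}\le\frac{e_n}{e_j-e_n}\Big(e_j\|v_n-v_j\|+\|x_{j+1}-x_{n+1}\|^2\Big).$$

By (14),

$$\limsup_{n\in J}\ e_{n+2}/e_n\le c_1\big(\|v-v_j\|+e_{j+1}^2/e_j\big).$$

The right side tends to zero as $j\to\infty$ in $J$, a contradiction.

Group the steps in consecutive pairs. By the strong law of large numbers, a positive fraction of the pairs are of the type just considered, and $\sum_{j<n}\log(c/\kappa_j)=O(n)$. Using (15) and (17) for the remaining pairs, we get $n^{-1}\log e_n\to-\infty$. This proves (i).

Put $L_n=-\log E_n$, so that $L_n/n\to\infty$. Almost surely $\log(c/\kappa_n)=o(n)$, and hence $L_{n+1}\ge(1-o(1))L_n$ at every step. By (17), a block of $h+1$ Newton-like steps gives $E_{n+h+1}\le cE_n^2$, that is, $L_{n+h+1}\ge(2-o(1))L_n$. Among consecutive disjoint blocks of length $h+1$, these have frequency $\pi_3^{h+1}$. This proves (ii).

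If $\dim X=d<\infty$, let $\psi$ be the characteristic polynomial of $G$, normalized by $\psi(1)=1$. Then $\psi(G)=0$, and (18) gives $e_{n+d+1}=O(e_n^2)$ after $d$ Picard steps and a full step. Such blocks have positive frequency. The preceding argument with $L_n=-\log e_n$ proves (iii). □

In $\mathbb R^d$, Theorem 2 requires steps with at most $d+1$ nodes. In the plane this number cannot be lowered, whatever rule selects the nodes and even if derivatives may be used.

**Proposition.** *There are a $C^\infty$ map $g$ of the Euclidean plane into a triangle, and a nonempty open set $U$ on which $\|f\|\ge1$, with the following property. A sequence starting in $U$ stays in $U$ if each of its steps is of one of these two kinds:*

*(i) a step (2)–(3) with $\kappa_n=0$ and at most two nodes;*

*(ii) a step $x_{n+1}=x_n-f'(x_{p_n})^{-1}f(x_n)$ with $0\le p_n\le n$.*

*Proof.* Identify the plane with the affine hull of the unit coordinate vectors $b_1,b_2,b_3$ of $\mathbb R^3$. Let $K$ consist of these three vertices and the closed middle thirds of the three sides.

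By a partition of unity, choose a smooth map $g$ into the triangle which is constant near each component of $K$. Near $b_i$ let it equal the next vertex in cyclic order. Near the middle third of a side let it equal the opposite vertex.

For $x\in K$ the vectors $x$ and $g(x)$ are orthogonal in $\mathbb R^3$. Hence $\|f(x)\|^2=1+\|x\|^2\in[3/2,2]$.

Let $x,y\in K$ with $g(x)=b_k\ne b_l=g(y)$. The $k$-th coordinate of $f(x)-f(y)$ is at most $-1$, and its $l$-th coordinate is at least $1$. Thus $\|f(x)-f(y)\|^2\ge2$. The minimizing weight of $x$ is

$$\frac12+\frac{\|f(y)\|^2-\|f(x)\|^2}{2\|f(x)-f(y)\|^2}\in\Big[\frac38,\frac58\Big].$$

Let $U$ be a sufficiently small neighbourhood of $K$. Then $\|f\|\ge1$ on $U$. For $x,y\in U$ with $g(x)\ne g(y)$ the weight lies in $[1/3,2/3]$, so the step ends in $K$. If $g(x)=g(y)$, or if there is only one node, the step ends at a vertex. Finally $f'=I$ on $U$, so the steps (ii) are Picard steps. □

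## 3. Comments

We describe some particular cases and compare them with known results.

$a_1)$ Let $g_0$ be continuous on a closed ball $\|x\|\le R$ of a strictly convex Banach space, with relatively compact range. Assume the Leray–Schauder condition: $x\ne tg_0(x)$ for $\|x\|=R$ and $0<t\le1$. Let $g$ be the radial retraction onto the ball followed by $g_0$. Then $g\in S$, and its fixed points are exactly those of $g_0$, which lie in the open ball. So Theorem 2 applies, and Theorem 3 applies whenever $g_0$ satisfies $c_3)$. Similarly, Theorem 2 covers every continuous self-map of a nonempty compact convex subset of a Hilbert space, after composition with the metric projection.

$a_2)$ Take $h=0$ and $\delta f(x,x)=f'(x)$. Theorem 3 then concerns Newton's method with a small fraction of its steps replaced by random and full steps. This procedure converges almost surely from every starting point, for every $g\in S'$. Its R-order is at least $2^{\pi_3}$, which can be made as close to $2$ as desired. The case $h=1$ covers the two-point secant method, and larger $h$ cover the methods of [13] with periodically renewed operators.

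The analysis in [13] needs a condition on the starting points but no compactness, and it provides sharp error bounds. The present results complement it. We do not claim that the two-point class of [13] is by itself globally convergent.

$a_3)$ The usual choice of nodes does not suffice, even locally. Suppose that near the origin of the Euclidean plane $f$ is the rotation through a right angle. With $\kappa_n=0$ and $I_n=\{0,\ldots,n\}$ one gets $x_1=x_2=\cdots\ne0$ for every small $x_0\ne0$. Stagnation of this kind is analysed in [14]. The scalar secant method can also have attracting cycles [9].

Randomness has been used to remove attracting cycles by Sumi [19], who multiplies the Newton correction for a complex polynomial by an absolutely continuous random factor. In Theorem 2 with $\kappa\equiv0$ and $\pi_1=1$, only the set of indices is random.

$a_4)$ Consider the steady Navier–Stokes equations in a smooth bounded domain $\Omega$ in two or three dimensions, with zero boundary values, viscosity $\nu>0$ and force $\varphi\in L^2$. Let $V$ be the space of divergence-free fields in $H_0^1$, and let $X$ be its closure in $L^4$. For $w\in X$ define $u=g(w)\in V$ by

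$$\nu\int_\Omega\nabla u:\nabla v+\int_\Omega\big((w\cdot\nabla)u\big)\cdot v=\int_\Omega\varphi\cdot v\qquad\text{for all }v\in V.$$

The second integral vanishes for $v=u$. So the Lax–Milgram lemma gives a unique solution, with $\|\nabla u\|_2\le\|\varphi\|_{V^*}/\nu$ for all $w$. The map $g$ is smooth, since the operator being inverted depends affinely and continuously on $w$. The embedding $V\subset L^4$ is compact, and $L^4$ is strictly convex.

Thus $g\in S$, and Theorem 2 applies at every Reynolds number. By the Fredholm alternative, $c_3)$ holds when the linearized homogeneous equations at each solution have only the zero solution. For fixed $\nu$ this is the case for generic forces [8], and then Theorem 3 applies. The convergence theorem for the Anderson-accelerated Picard iteration in [12] assumes small data.

$a_5)$ No efficient worst-case bound should be expected in this generality. Deterministic methods based on function values need a number of evaluations exponential in the dimension to approximate Brouwer fixed points [10].

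Two questions remain open. The first is whether, in $\mathbb R^d$, it suffices to store a number of iterates depending only on $d$. The second is whether steps with $d+1$ nodes are necessary when $d\ge3$.
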